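# AN ADAPTIVE CONTROLLER WITH SUMMABLE EXCESS ERROR FOR MINIMUM PHASE SYSTEMS WITH AN UNKNOWN DISTURBANCE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar built an adaptive controller from a scheme for learning from experts. He analyzed it for noise-free systems through a logarithmic bound on the cumulative prediction error.

We allow an arbitrary bounded disturbance whose bound is unknown. The systems are square, strictly minimum phase ARX systems with known order and delay, an invertible leading input coefficient, and coefficients in a known ball. Our controller keeps all signals bounded, and its tracking error exceeds the best worst-case level for the *known* system by a summable amount. The excess is larger than $\varepsilon$ only $O(\ln^2(1/\varepsilon))$ times.

The underlying predictor has total normalized excess error $O(\sqrt d)$ for a parameter in the unit ball of $\mathbb R^d$, which is optimal. For $d\ge2$, no deterministic predictor that fixes its parameter estimate before seeing the regressor can keep this total finite on all data.

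**Key words.** Adaptive Control, Learning Theory, Bounded Disturbances, Mistake Bounds

## 1. Introduction

Kumar [12] treated each parameter vector as an expert, weighted the experts as in [1, 14], and used their mean $\hat\theta$ in a deadbeat control law. For a noise-free scalar system with unit delay, regressor $\phi$ and normalization $n$, he proved

$$\sum_{t=1}^T\frac{|y(t)-\phi^T(t-1)\hat\theta(t-1)|}{n(t-1)}\le c_1+c_2\ln\sum_{t=1}^T\frac{\|\phi(t-1)\|}{n(t-1)}.\tag{1.1}$$

He concluded that $y(t)\to0$ with bounded inputs. His assumptions were strict minimum phase, a known parameter ball, and solvability of the control equation at every step.

The logarithm can now be avoided. Recent results of Sakaue [19, 20] and Gupta *et al.* [8] yield estimators with total error $O(\sqrt d)$ when parameters and regressors lie in the unit ball of $\mathbb R^d$. If the noise has a *known* bound $W$, then [20, Theorem 1] gives the same bound for the sum of $(|\text{error}|-W)_+$.

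In control, a known disturbance bound is classically handled by a dead zone [4, 7]. Ho *et al.* [10] obtain finite mistake bounds for objectives that are met with a robustness margin. Ho [9] finds the minimax peak for a first order system with known input gain and disturbance bound. Miller and Shahab [17] need no disturbance bound, and prove exponential stability and a finite gain, though not the optimal gain. The closest work is that of Sokolov [21, 22, 23]. He estimates the disturbance bound together with the parameters, and attains the optimal level asymptotically, to within a prescribed tolerance.

We attain the optimal level with no tolerance and a finite total excess, without knowing the disturbance bound. To our knowledge, each of the following results is new.

* Theorem 1 gives one predictor whose total normalized excess over $W$ is $O(\sqrt d)$, for every valid noise bound $W$ at once. Ignorance of $W$ thus costs only a constant factor.
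* Theorem 2 carries this over to the closed loop, for the minimum phase systems of Section 2. It allows several inputs, a delay and a reference signal. It needs no sign information about the input gain and no solvability assumption.
* Theorem 3 shows that, for $d\ge2$, no deterministic rule of the form $\phi^T\hat\theta$, with $\hat\theta$ chosen before $\phi$ is seen, can satisfy Theorem 1. This includes the estimators of [8, 12, 20].

## 2. System Description

Let $y(t),u(t),w(t)\in\mathbb R^m$ be the output, input and disturbance of

$$y(t)=\sum_{i=1}^pA_i\,y(t-i)+\sum_{i=1}^pB_i\,u(t-k+1-i)+w(t),\qquad t\ge1.\tag{2.1}$$

The controller chooses $u(t)$ for $t\ge0$, so that $y$ follows a reference $r$. We make three assumptions.

**(A1)** The order $p$ and the delay $k\ge1$ are known, and the coefficients lie in a known ball.

**(A2)** $B_1$ is invertible, and all zeros of $\det(B_1z^{p-1}+\dots+B_p)$ lie in $|z|<1$.

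**(A3)** $|w_i(t)|\le W_i$ for all $t$, where the $W_i$ are unknown. The reference is bounded, and $r(t+k)$ is available at time $t$.

The problem of [12] is the case $m=k=1$, $w\equiv r\equiv0$.

Let $\phi(t)\in\mathbb R^d$, where $d=m(2p+k-1)$, consist of $y(t),\dots,y(t-p+1)$ and $u(t),\dots,u(t-p-k+2)$. Eliminating $y(t+1),\dots,y(t+k-1)$ from (2.1) gives

$$y(t+k)=\theta^{\circ T}\phi(t)+v(t+k),\qquad v(t+k):=\sum_{l=0}^{k-1}F_l\,w(t+k-l),\qquad t\ge0,\tag{2.2}$$

with $F_0=I$ and $F_l=\sum_{i=1}^{\min(l,p)}A_iF_{l-i}$. The $d\times m$ matrix $\theta^\circ$ depends polynomially on the coefficients. Hence we know a bound $R>0$ on its Frobenius norm, and each column lies in

$$\Theta:=\{\theta\in\mathbb R^d:\|\theta\|\le R\}.$$

All vector norms are Euclidean. Write $\phi(t)=\psi(t)+Eu(t)$, where $\psi(t)$ is $\phi(t)$ with $u(t)$ replaced by zero. Then $\theta^{\circ T}E=B_1$, and $\psi(0)$ is the initial condition.

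Define

$$V_i:=\sum_{l=0}^{k-1}\sum_{j=1}^m|(F_l)_{ij}|\,W_j,\qquad V:=\|(V_1,\dots,V_m)\|.$$

The number $V_i$ is the optimal worst-case error in channel $i$. A controller that knows $\theta^\circ$ obtains $y-r=v$, and $|v_i|\le V_i$. Conversely, against any controller, at $t=0,k,2k,\dots$ the next $k$ disturbances can give $v_i(t+k)$ either value $\pm V_i$. One of these makes $|y_i(t+k)-r_i(t+k)|\ge V_i$.

We seek bounded signals and $\sum_t(|y_i(t)-r_i(t)|-V_i)_+<\infty$ for each $i$.

## 3. A Multiscale Adaptive Controller

The construction has three parts: an estimator for one accuracy, a predictor that combines many accuracies, and a control law.

**The estimator.** Fix a margin $0<\gamma\le R$, and set $\sigma:=\gamma/3$ and $\tau^2:=\sigma^2+R^2/d$. The estimator keeps an unnormalized confidence $q(\theta)$ on $\mathbb R^d$, initially the density of $\mathcal N(0,\tau^2I)$. Its estimate is the mean $\hat\theta:=\int\theta q\,d\theta/\int q\,d\theta$. A *correction* in the direction of a unit vector $g$ is the update

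$$q(\theta)\leftarrow q(\theta)\exp\Big[-\big(1-g^T(\theta-\hat\theta)/\gamma\big)_+\Big].\tag{3.1}$$

Whenever a correction leaves $\|\hat\theta\|>2R$, it is followed at once by another, with $g=-\hat\theta/\|\hat\theta\|$. Lemma 2 shows that this process stops. Means of log-concave weights are used in a similar way in [18].

**The predictor.** In round $t=1,2,\dots$ the predictor sees $x_t\in\mathbb R^d$, announces $\hat z_t$, and then sees $z_t\in\mathbb R$. Fix $\nu>0$. Put $n_0:=\nu$, $\lambda_0:=0$, and

$$n_t:=\max\{n_{t-1},\|x_t\|\},\qquad\lambda_t:=\min_{\theta\in\Theta}\max_{s\le t}|z_s-x_s^T\theta|.$$

Thus $\lambda_t$ is the least noise bound consistent with the data, in the spirit of [21, 22]. Both sequences are nondecreasing.

For each $j\ge0$ we run an estimator with margin $\gamma_j:=2^{-j}R$, mean $\hat\theta_j$ and threshold $L_j$. To *start* it after round $t$ is to reset its confidence to the initial density and put

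$$L_j:=\lambda_t+\gamma_jn_t.$$

Estimator $j$ is first started after round $j$, and estimator $0$ at the outset. So estimators $0,\dots,t-1$ are active in round $t$.

For a regressor $x$, let $I_j(x)$ be the closed interval with center $x^T\hat\theta_j$ and half-length $2\gamma_j\max\{n_{t-1},\|x\|\}$. Let $\Pi_j$ send a real number to the nearest point of $I_j(x)$. The prediction is

$$P_t(x):=\Pi_0\Pi_1\cdots\Pi_{t-1}(0),\qquad\hat z_t:=P_t(x_t).\tag{3.2}$$

A fine estimator is therefore followed only as far as the coarser ones permit. This is a continuous version of the rule of Lepski [13] and Goldenshluger and Nemirovski [5] in statistics. Online learners with one component for each scale appear in [2, 15].

Estimator $j$ *misses* in round $t$ if

$$|z_t-x_t^T\hat\theta_j|>L_j+\gamma_jn_t.$$

Once $z_t$ is seen, each active estimator is updated as follows.

1. If $\lambda_t>L_j$, it is restarted.
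2. If $\lambda_t\le L_j$ and it missed, it is corrected in the direction $\operatorname{sgn}(z_t-x_t^T\hat\theta_j)\,x_t/\|x_t\|$.
3. Otherwise it is unchanged.

In case 2 we have $x_t\ne0$, since $x_t=0$ would give $|z_t|\le\lambda_t\le L_j$. At the beginning of round $t$, these rules ensure

$$\lambda_{t-1}\le L_j\le\lambda_{t-1}+\gamma_jn_{t-1}.\tag{3.3}$$

**The control law.** We run $mk$ copies of the predictor, interlaced as in [6]. Copy $(i,c)$ receives the pairs $(\phi(t),y_i(t+k))$ with $t\equiv c\pmod k$. At time $t$, the $m$ copies with $c\equiv t$ have received all their earlier pairs. Their prediction functions (3.2) form a continuous map $\hat y_t:\mathbb R^d\to\mathbb R^m$.

Put $N(-1):=\nu$ and

$$N(t):=\max\{N(t-1),\|\phi(t)\|\},\qquad S(t):=\max\{N(t-1),\|\psi(t)\|,\|r(t+k)\|\}.$$

If the equation

$$\hat y_t(\psi(t)+Eu)=r(t+k)\tag{3.4}$$

has a solution with $\|u\|\le\Gamma(t)S(t)$, we take any such solution as $u(t)$. Otherwise we call $t$ a *probe*, and choose $u(t)$ to minimize $\|\hat y_t(\psi(t)+Eu)-r(t+k)\|$ on the sphere $\|u\|=\Gamma(t)S(t)$. Here

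$$\Gamma(t):=2+\text{the number of probes before }t.\tag{3.5}$$

Let $\beta$ be the least singular value of $B_1$, and put $\Gamma^*:=(18R\sqrt m+10)/\beta$. Since $\beta\le R$, we have $\Gamma^*>2$. If a lower bound $\beta_0\in(0,\beta]$ happens to be known, (3.5) may be replaced by

$$\Gamma(t)\equiv(18R\sqrt m+10)/\beta_0.\tag{3.6}$$

## 4. The Analysis

We begin with the predictor, on arbitrary data. As in [12], the first step is to bound the total confidence from both sides. The lower bound uses the Gaussian comparison of Kakade and Ng [11]. Define

$$M(\gamma):=4d\ln\Big(1+\frac{9R^2}{d\gamma^2}\Big).$$

**Lemma 1.** *Suppose an estimator with margin $\gamma$, beginning from its initial density, makes $M$ corrections. Let the $l$th have direction $g_l$ and be made at the mean $\hat\theta^{(l)}$. If some $\theta^*\in\Theta$ satisfies $g_l^T(\theta^*-\hat\theta^{(l)})\ge\gamma$ for all $l$, then $M\le M(\gamma)$.*

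*Proof.* Let $f_l(\theta):=(1-g_l^T(\theta-\hat\theta^{(l)})/\gamma)_+$, and let $s_l$ be the integral of $q$ after $l$ corrections. Then $s_0=1$. Each $f_l$ is convex, so $q$ stays log-concave.

Grünbaum's inequality [16, Lemma 5.12] says that a log-concave probability density gives mass at least $1/e$ to every closed half-space containing its mean. On the half-space $g_l^T(\theta-\hat\theta^{(l)})\le0$ we have $f_l\ge1$. Hence

$$\ln s_M\le M\ln\big(1-e^{-1}(1-e^{-1})\big)\le-0.264\,M.$$

Now let $Z\sim\mathcal N(0,I)$. The relative entropy of $\mathcal N(\theta^*,\sigma^2I)$ with respect to $\mathcal N(0,\tau^2I)$ is

$$D=\frac d2\ln\frac{\tau^2}{\sigma^2}+\frac{d\sigma^2+\|\theta^*\|^2}{2\tau^2}-\frac d2\le\frac d2\ln\Big(1+\frac{9R^2}{d\gamma^2}\Big).$$

By hypothesis $f_l(\theta^*+\sigma Z)\le(-g_l^TZ)_+/3$, whose expectation is $1/(3\sqrt{2\pi})<0.133$. Writing $s_M$ as an expectation under $\mathcal N(\theta^*,\sigma^2I)$ and applying Jensen's inequality,

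$$\ln s_M\ge-D-\sum_{l=1}^M\mathbb E f_l(\theta^*+\sigma Z)\ge-D-0.133\,M.$$

Thus $0.131\,M\le D$, and $M\le8D\le M(\gamma)$. □

**Lemma 2.** *After any start, estimator $j$ makes at most $M(\gamma_j)$ corrections unless it is started again. In particular, the predictor is well defined, and $\|\hat\theta_j\|\le2R$ at every prediction.*

*Proof.* Consider all corrections from the start up to a given one, made in round $t$. Then $\lambda_t\le L_j$, so some $\theta^*\in\Theta$ has $|z_s-x_s^T\theta^*|\le L_j$ for all $s\le t$. A correction caused by a miss in round $s$ satisfies

$$\|x_s\|\,g^T(\theta^*-\hat\theta_j)\ge|z_s-x_s^T\hat\theta_j|-L_j>\gamma_jn_s\ge\gamma_j\|x_s\|.$$

A correction caused by $\|\hat\theta_j\|>2R$ satisfies $g^T(\theta^*-\hat\theta_j)\ge\|\hat\theta_j\|-R>\gamma_j$. So Lemma 1 applies. □

Lemma 2 holds even when $L_j$ is below the true noise bound, because $\theta^*$ need not be the true parameter.

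**Lemma 3.** *Write $I_j=I_j(x_t)$, and let $0\le l\le t-1$. If $\xi>\hat z_t$ and $\xi\le\max I_j$ for $j=0,\dots,l$, then $\xi-\hat z_t\le4\gamma_ln_t$. The mirror image statement holds for $\xi<\hat z_t$.*

*Proof.* Let $\zeta_j:=\Pi_j\cdots\Pi_{t-1}(0)\in I_j$, so that $\zeta_0=\hat z_t$. The map $\Pi_j$ can decrease a number only by sending it to $\max I_j$. If $j<l$ and $\zeta_j\le\hat z_t$, then $\zeta_j<\xi\le\max I_j$, and so $\zeta_{j+1}\le\zeta_j$. By induction,

$$\min I_l\le\zeta_l\le\hat z_t<\xi\le\max I_l.$$

The length of $I_l$ is $4\gamma_ln_t$. The other case is symmetric. □

**Theorem 1.** *Suppose $|z_t-x_t^T\theta|\le W$ for all $t$, for some $\theta\in\Theta$ and some $W\ge0$. Let $\delta_t:=(|z_t-\hat z_t|-W)_+/n_t$. Then*

$$\sum_{t=1}^\infty\delta_t\le5600\,R\sqrt d.\tag{4.1}$$

*Moreover, for an absolute constant $c$ and every $\varepsilon>0$,*

$$\#\{t:\delta_t>\varepsilon\}\le c\,d\ln^2(2+R/\varepsilon).\tag{4.2}$$

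*Proof.* Note that $\lambda_t\le W$ for all $t$. We charge rounds with $\delta_t>0$ to estimators, and then count the charges.

Take such a round, and suppose $z_t>\hat z_t$; the other case is symmetric. Put $\xi:=z_t-\lambda_{t-1}$. Then

$$\xi-\hat z_t=\delta_tn_t+(W-\lambda_{t-1})>0.$$

If $\xi\le\max I_j$ for every active $j$, we leave the round uncharged. Lemma 3 then gives $\delta_t\le4\gamma_{t-1}$.

Otherwise we charge the round to the least $j$ with $\xi>\max I_j$. By (3.3),

$$z_t-x_t^T\hat\theta_j>\lambda_{t-1}+2\gamma_jn_t\ge L_j+\gamma_jn_t,$$

so estimator $j$ misses. We claim also that

$$\delta_tn_t+(W-\lambda_t)\le8\gamma_jn_t.\tag{4.3}$$

For $j\ge1$, this follows from Lemma 3 with $l=j-1$ and from $\lambda_t\ge\lambda_{t-1}$. For $j=0$, we have $|\hat z_t|\le4Rn_t$ because $\hat z_t\in I_0$, and $|z_t|\le\lambda_t+Rn_t$ by the definition of $\lambda_t$. Hence $W+\delta_tn_t\le\lambda_t+5Rn_t$, which implies (4.3).

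Both terms on the left of (4.3) are nonnegative. So a round charged to $j$ has $\delta_t\le8\gamma_j$, and it occurs only when $\lambda_t$ is already close to $W$.

Let $t_0$ be the first round charged to $j$. At its end,

$$L_j\ge\lambda_{t_0}\ge W-8\gamma_jn_{t_0}.$$

Each later restart requires $L_j<W$, and raises $L_j$ by more than $\gamma_jn_{t_0}$. There are therefore at most eight later restarts. By Lemma 2 there are at most $9M(\gamma_j)$ later corrections. Every miss is followed by a restart or a correction, so

$$\#\{\text{rounds charged to }j\}\le9\big(M(\gamma_j)+1\big).\tag{4.4}$$

Since $M$ is decreasing and $\int_0^\infty\ln(1+a^2/\gamma^2)\,d\gamma=\pi a$ for $a>0$,

$$\sum_{j\ge0}\gamma_jM(\gamma_j)\le2\int_0^\infty M(\gamma)\,d\gamma=24\pi R\sqrt d.$$

Using $\sum_j\gamma_j=2R$, we obtain

$$\sum_t\delta_t\le72\big(24\pi R\sqrt d+2R\big)+8R\le5600\,R\sqrt d.$$

For (4.2), a round with $\delta_t>\varepsilon$ is either charged to some $j$ with $8\gamma_j>\varepsilon$, or has $4\gamma_{t-1}>\varepsilon$. The number of such $j$, and of such $t$, is $O(\ln(2+R/\varepsilon))$. Each such $j$ has $M(\gamma_j)\le4d\ln(1+576R^2/\varepsilon^2)$. Now apply (4.4). □

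To compare with (1.1), take $W=0$ and $\nu=1$, and feed the predictor Kumar's normalized pairs $(\phi(t-1)/n(t-1),\,y(t)/n(t-1))$. Then $n_t\equiv1$, and (4.1) bounds the corresponding sum by a constant.

We now close the loop. Define

$$\delta(t):=\frac1{N(t)}\sum_{i=1}^m\big(|y_i(t+k)-\hat y_{t,i}(\phi(t))|-V_i\big)_+.$$

By (2.2), Theorem 1 applies to copy $(i,c)$ with $W=V_i$. The normalization of that copy at time $t$ is at most $N(t)$. Hence

$$\sum_{t\ge0}\delta(t)\le\Delta:=5600\,mkR\sqrt d.\tag{4.5}$$

The definitions also give

$$\|y(t+k)-\hat y_t(\phi(t))\|\le V+\delta(t)N(t),\qquad N(t)\le2\Gamma(t)S(t).\tag{4.6}$$

The next lemma takes the place of the solvability assumption in [12].

**Lemma 4.** *If $t$ is a probe, $S(t)\ge V$ and $\Gamma(t)\ge\Gamma^*$, then $\delta(t)\ge\beta/4$.*

*Proof.* Write $S=S(t)$, $\Gamma=\Gamma(t)$ and $\psi=\psi(t)$. The endpoints of $I_j(x)$ are $4R$-Lipschitz in $x$, and $I_j(-x)=-I_j(x)$. The prediction (3.2) is formed from these endpoints and $0$ by maxima and minima. It follows that $\hat y_t$ is odd and $4R\sqrt m$-Lipschitz.

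Let $f(u):=\hat y_t(\psi+Eu)-r(t+k)$. Since $t$ is a probe, $f$ has no zero in the ball $\|u\|\le\Gamma S$. We use Borsuk's theorem in the following form [3, §4]: if $f$ maps a closed ball about the origin of $\mathbb R^m$ continuously into $\mathbb R^m\setminus\{0\}$, then $f(-u)$ is a positive multiple of $f(u)$ at some boundary point $u$. At that point, by oddness,

$$\begin{aligned}\|f(u)\|&\le\|f(u)+f(-u)\|\\&\le\|\hat y_t(\psi+Eu)-\hat y_t(-\psi+Eu)\|+2\|r(t+k)\|\\&\le(8R\sqrt m+2)S.\end{aligned}$$

The input $u(t)$ minimizes $\|f\|$ on the sphere, so $\|\hat y_t(\phi(t))\|\le(8R\sqrt m+3)S$. On the other hand, (2.2) gives $\|y(t+k)\|\ge\beta\Gamma S-RS-V$. By (4.6) and $V\le S$,

$$\delta(t)N(t)\ge(\beta\Gamma-9R\sqrt m-5)S\ge\tfrac12\beta\Gamma S\ge\tfrac14\beta N(t).\qquad\square$$

**Theorem 2.** *Assume (A1)–(A3), and apply the controller with (3.5). Let*

$$\rho:=\nu+\|\psi(0)\|+V+\sup_t\|r(t)\|,\qquad\bar N:=\sup_tN(t).$$

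*There is a constant $C$, depending only on the system (2.1) and on $R$, such that*

$$\bar N+\sum_{t\ge k}\sum_{i=1}^m\big(|y_i(t)-r_i(t)|-V_i\big)_+\le C\rho\,\big[\ln(e+V/\nu)\big]^C.\tag{4.7}$$

*For every $i$ and every $\varepsilon>0$, with $c$ as in Theorem 1,*

$$\#\{t\ge k:|y_i(t)-r_i(t)|>V_i+\varepsilon\}\le c\,kd\ln^2(2+R\bar N/\varepsilon)+C\ln(e+V/\nu).\tag{4.8}$$

*If (3.6) is used instead, the same bounds hold with $C\rho$ on the right of (4.7), and $C$ depends also on $\beta_0$.*

*Proof.* We first count the probes. If $t$ is a probe and $t'>t$, then

$$S(t')\ge N(t)\ge\|u(t)\|\ge2S(t).\tag{4.9}$$

Call a probe *small* if $S(t)<V$, and *large* otherwise. Since $S(t)\ge\nu$, there are at most $1+\log_2\max\{1,V/\nu\}$ small probes. At most $\Gamma^*$ probes have $\Gamma(t)<\Gamma^*$. By Lemma 4 and (4.5), there are therefore at most $\Gamma^*+4\Delta/\beta$ large probes.

So the total number $K$ of probes is at most $C\ln(e+V/\nu)$. Put $\bar\Gamma:=\sup_t\Gamma(t)$. It is at most $2+K$ under (3.5), and is a constant under (3.6).

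Next we bound the signals, by a quantitative form of the argument behind the Key Technical Lemma of [6, 7]. Let $Y(t):=\max\{4\rho,\|y(1)\|,\dots,\|y(t)\|\}$. By (A2),

$$\sum_{i=1}^pB_iu(t+1-i)=y(t+k)-\sum_{i=1}^pA_iy(t+k-i)-w(t+k)$$

is an exponentially stable recursion for $u(t)$, and $\|w(t+k)\|\le V$. The outputs $y(1),\dots,y(k-1)$ depend linearly on $\psi(0)$ and $w$ alone. For $t\ge1$, the nonzero entries of $\psi(t)$ come from $y(t)$ and $\phi(t-1)$. Hence there is $\kappa\ge4$, depending only on the system, such that for $t\ge0$,

$$Y(k-1)\le\kappa\rho,\qquad N(t)\le\kappa Y(t+k),\qquad S(t)\le\kappa Y(t+k-1).\tag{4.10}$$

Let $H:=2R\kappa\bar\Gamma+1$. By (2.2) and (4.6), $\|y(t+k)\|\le2R\bar\Gamma S(t)+V$ at all times. We distinguish three kinds of times.

(a) If $t$ is not a probe and $\delta(t)\le1/(2\kappa)$, then (3.4), (4.6) and (4.10) give
$$\|y(t+k)\|\le\rho+\tfrac12Y(t+k)\le\tfrac34Y(t+k).$$
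Thus $Y(t+k)=Y(t+k-1)$.

(b) If $t$ is a small probe, then $\|y(t+k)\|\le H\rho$.

(c) At any other time, $\|y(t+k)\|\le HY(t+k-1)$. By (4.5) and the count of large probes, there are at most $Q:=\Gamma^*+4\Delta/\beta+2\kappa\Delta$ such times.

The quantity $\max\{Y(t),H\rho\}$ is at most $\kappa H\rho$ at $t=k-1$. It changes only in case (c), and then by a factor of at most $H$. By (4.10),

$$\bar N\le\kappa^2H^{Q+1}\rho.\tag{4.11}$$

It remains to sum the excess errors. The times that are not probes contribute at most $\Delta\bar N$, by (3.4) and (4.5). By (2.2), a probe contributes at most

$$\sqrt m\,\big(R\|\phi(t)\|+\|r(t+k)\|\big)\le\sqrt m\,HS(t).$$

By (4.9), the sum of $S(t)$ over all probes is at most $\bar N$. The total excess is thus at most $(\Delta+\sqrt m\,H)\bar N$. Since $Q$ depends only on the system and $R$, (4.11) and the bounds on $\bar\Gamma$ give both forms of (4.7).

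Finally, (4.8) follows by applying (4.2), with $\varepsilon/\bar N$ in place of $\varepsilon$, to the $k$ copies for channel $i$, and adding $K$. □

In particular, all signals are bounded and $\limsup_t|y_i(t)-r_i(t)|\le V_i$. In the setting of [12] we obtain $\sum_t|y(t)|\le C(\nu+\|\psi(0)\|)$.

Two examples show how much room is left in these bounds.

**Example 1.** The order $R\sqrt d$ in (4.1) is optimal, by the standard argument. Take $\nu=1$, let $x_1,\dots,x_d$ be the coordinate vectors, and let $z_t=\pm R/\sqrt d$ have the sign opposite to the prediction. These data are fitted with $W=0$ by a point of $\Theta$, and the errors sum to at least $R\sqrt d$. □

**Example 2.** The count in (4.8) cannot be made $o(\ln(1/\varepsilon))$, even with a known disturbance bound. Consider

$$y(t+1)=ay(t)+u(t)+w(t+1),\qquad|a|\le\tfrac12,\quad|w|\le1,\quad y(0)=1,\quad r\equiv0,$$

under any deterministic controller that always keeps $y$ bounded. We choose outputs with $|y(t)|\ge1$, and nested closed intervals $J_t$ of values of $a$ consistent with them. Let $\ell_t$ be the length of $J_t$, beginning with $J_0=[-\frac12,\frac12]$.

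The image of $J_t$ under $a\mapsto ay(t)+u(t)$ has length $D=\ell_t|y(t)|$. By symmetry, suppose its upper end $\zeta$ is at least $D/2$. Put $h:=\min\{D/4,1\}$ and $y(t+1):=\zeta-h+1$. Let $J_{t+1}$ be the preimage of $[\zeta-h,\zeta]$. Each $a\in J_{t+1}$ requires a disturbance in $[1-h,1]$, and

$$|y(t+1)|-1\ge\ell_t/4,\qquad\ell_{t+1}=\min\{\ell_t/4,\ 1/|y(t)|\}.$$

Take $a\in\bigcap_tJ_t$, and let $\bar Y:=\max\{4,\sup_t|y(t)|\}$. Then $\ell_t\ge\bar Y^{-t}$, so $|y(t)|\ge1+\bar Y^{-t}$ for every $t\ge1$. □

Our last result explains why (3.2) is not of the form $x^T\hat\theta$. Like Lemmas 1 and 2 of [12], it concerns arbitrary regressors, and it makes no claim about a particular closed loop.

**Theorem 3.** *Let $d\ge2$ and $R=1$. Consider any deterministic rule that predicts $\hat z_t=x_t^T\hat\theta(t-1)$, where $\hat\theta(t-1)\in\mathbb R^d$ depends only on the earlier pairs $(x_s,z_s)$. There are $\theta\in\Theta$, $W\le3$, and data with $\|x_t\|\le1$ and $|z_t-x_t^T\theta|\le W$, such that*

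$$\sum_t(|z_t-\hat z_t|-W)_+=\infty.$$

*Proof.* Fix a plane through the origin. For $i=2,3,\dots$, place $i$ equally spaced points on the circle of radius $\frac12+\frac1i$ about the origin. List the points, circle by circle, as $c_1,c_2,\dots$. For $c_l$ on circle $i$, put $g_l:=c_l/\|c_l\|$ and $h_l:=1/(i(i+1))$. Then $h_l$ is nonincreasing, $\sum_lh_l=\infty$, and

$$g_l^T(c_l-c_{l'})\ge h_l\qquad\text{for }l'>l.\tag{4.12}$$

Indeed, on the same circle the left side is at least $\frac12(1-\cos(2\pi/i))\ge4/i^2$. Every later circle has radius smaller by at least $h_l$.

Set $\eta_l:=2^{-l}h_l/8$, $\Lambda_1:=2$ and $\Lambda_{l+1}:=\Lambda_l+2\eta_l$. The limit $\Lambda_\infty$ satisfies $\Lambda_\infty-\Lambda_l\le h_l/4$, and so $\Lambda_\infty\le3$.

We generate the data in stages. In stage $l$, with current estimate $\hat\theta$, there are two kinds of rounds.

(i) If $\|\hat\theta-c_l\|>h_l/2$, present $x=\eta_l(c_l-\hat\theta)/\|c_l-\hat\theta\|$ and $z=\Lambda_l+x^Tc_l$, and remain in stage $l$. The prediction error exceeds $\Lambda_l+\eta_lh_l/2$. The residual $z-x^T\theta$ lies in $[0,\Lambda_{l+1}]$ for all $\theta\in\Theta$, and equals $\Lambda_l$ at $\theta=c_l$.

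(ii) Otherwise, present $x=-g_l$ and $z=\Lambda_l+h_l+x^Tc_l$, and pass to stage $l+1$. The prediction error is at least $\Lambda_l+h_l/2$. The residual is $\Lambda_l+h_l-g_l^T(c_l-\theta)$. By (4.12), it lies in $[0,\Lambda_l]$ at $\theta=c_{l'}$ for every $l'>l$.

If some stage $l$ never ends, all the data are consistent with $\theta=c_l$ and $W=\Lambda_l$. Infinitely many rounds then have excess at least $\eta_lh_l/2$.

If every stage ends, the data are consistent with $W=\Lambda_\infty$ and any accumulation point $\theta$ of the $c_l$. The last round of stage $l$ then has excess at least $h_l/4$, and these numbers have infinite sum. □

## 5. Concluding Remarks

For the systems of Section 2, ignorance of both the parameters and the disturbance bound costs only a finite total excess over the optimal worst-case error. The proof rests on (4.3). An estimator is charged only after the noise bound has been located to within a constant multiple of its own margin, and from then on it is restarted at most eight times.

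Several questions remain. The total in Theorem 1 has the optimal order, but one logarithm separates (4.8) from Example 2. The closed loop constant (4.11) is large, and we claim neither that it is sharp nor that the controller is computationally efficient. We have not treated non-minimum phase systems or the unmodeled dynamics allowed in [22, 23], and we have not proved the exponential forgetting obtained in [17].
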